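# Recovering true autocorrelations from the eigenvalues of a single time-lagged covariance estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse spectral problem for the non-Hermitian time-lagged covariance estimator is solved for $N$ independent copies of a stationary Gaussian series with bounded power spectrum, observed at $T$ times, with $N/T\to r\in(0,\infty)$. For every $r$, the limiting eigenvalue distribution at lag one determines the entire autocovariance function. At higher lags the ambiguity is described exactly. More generally, the non-Hermitian Marčenko–Pastur map is injective on compactly supported probability measures in the plane, with a logarithmic stability estimate that is optimal in this class. The tool is a parameter-free degenerate elliptic equation for the regularized logarithmic potential. It holds for these models and for all free sums of complex multiples of bounded Hermitian operators. Among the operators obeying it, the Brown measure determines the singular value distributions of all shifts and the distributions of the real and imaginary parts, without any symmetry assumption.

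## I. INTRODUCTION

When many time series are recorded over a comparable number of time steps, the eigenvalues of their covariance estimators mix true correlations with measurement noise. The time-lagged estimator has complex eigenvalues, and the figures they form change strikingly with the temporal correlations. On this ground Jarosz [1] proposed them as a probe of those correlations. The present paper asks how much the probe retains.

### A. The time-lagged estimator and its inverse problem

#### 1. The model

Let the rows of an $N\times T$ matrix $\mathbf R$ be independent copies of a centered stationary Gaussian series, real or circularly symmetric complex, with

$$
\langle R_{in}\overline{R_{i,n+k}}\rangle=A(k)=\int_0^{2\pi}\frac{d\theta}{2\pi}\,f(\theta)e^{ik\theta}.\tag{1}
$$

The power spectrum $f\ge0$ is assumed bounded. For a fixed lag $t\geq1$, the time-lagged covariance estimator (TLCE) is

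$$
\mathbf c(t)=\frac1T\,\mathbf R\mathbf D(t)\mathbf R^\dagger,\qquad D_{nn'}(t)=\delta_{n+t,n'},\tag{2}
$$

where the indices may or may not be taken modulo $T$. Throughout, $N,T\to\infty$ with $N/T\to r\in(0,\infty)$.

#### 2. The question

*Does the limiting eigenvalue distribution of the one matrix $\mathbf c(1)$ determine $A(k)$ for all $k$?*

For the equal-time estimator the answer is no, since its limit depends only on the distribution of the values of $f$. For the TLCE the usual moment method of deconvolution fails. Eigenvalues give the traces of powers, but these do not determine $f$ (Sec. III D). Mixed traces of $\mathbf c(1)$ and $\mathbf c(1)^\dagger$ would suffice, but for a non-normal matrix they are not functions of the eigenvalues. The answer is nevertheless yes, at every noise level $r$.

### B. Relation to earlier work

*The direct problem.* Master equations for (2) were derived diagrammatically in [1,2]. Convergence was proved for white noise in [3,4]. Bose and Hachem [5] obtained a deterministic equivalent for a broad class of complex Gaussian stationary series. These works go from the correlations to the eigenvalues.

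*Inverse problems.* Inversion of the Hermitian Marčenko–Pastur map is well understood [6]. For time series, the Hermitian approach uses symmetrized estimators [7,8]. A recent cleaning method for lagged covariance matrices [9] treats complex eigenvalues, but it also uses the eigenvectors and the data matrices.

*Eigenvalues versus Hermitian spectra.* Two links of this kind are discussed in [1], both under rotational symmetry. The first relates eigenvalues to singular values, and for $R$-diagonal operators it is the Haagerup–Larsen theorem [10]. The second relates eigenvalues to the spectrum of the real part by the Abel transformation [11], and it is false [1,12]. Theorem 1 below shows that, in a class containing the limits of (2), the eigenvalue distribution does determine both Hermitian spectra. No symmetry is needed.

*Techniques.* The quaternion addition law used below comes from [13,14]. The gradient structure of the quaternion $R$-transform is discussed in [15]. First-order evolution equations for the regularized potential under free Brownian motion appear in [16], whereas the equation found here is of second order and has no time variable. Selecting a branch of a polynomial Hessian equation and comparing solutions at a contact point are standard ideas, cf. [17].

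## II. MASTER EQUATIONS

### A. Outline

#### 1. Potentials

Let $x$ belong to a von Neumann algebra with a faithful normal tracial state $\tau$. For $p=(\operatorname{Re}z,\operatorname{Im}z,\epsilon)\in\mathbb R^3$ put

$$
V_x(p)=\tfrac12\,\tau\log\big((z-x)^\dagger(z-x)+\epsilon^2\big).
$$

The boundary value is $U_x(z)=V_x(z,0)=\int\log|z-w|\,d\mu_x(w)$, where $\mu_x$ is the Brown measure [18]. Thus the plane $\epsilon=0$ carries the eigenvalues, while the half-space $\epsilon>0$ carries the singular values of all the shifts $z-x$.

The function $V=V_x$ is real analytic for $\epsilon>0$ and upper semicontinuous for $\epsilon\ge0$. At infinity it equals $\log|p|+O(1/|p|)$. For $\epsilon>0$, writing $v=z-x$, one has

$$
m\equiv\frac{\partial_3V}{\epsilon}>0,\qquad
(\partial_1^2+\partial_2^2)V=2\epsilon^2\tau\big[(v^\dagger v+\epsilon^2)^{-1}(vv^\dagger+\epsilon^2)^{-1}\big]>0.\tag{3}
$$

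#### 2. Quaternion Green and Blue functions

Define

$$
Z(p)=\begin{pmatrix}z&i\epsilon\\ i\epsilon&\bar z\end{pmatrix},\qquad Q(p)=Z(p)^\dagger,\qquad x^{\rm d}=\operatorname{diag}(x,x^\dagger).
$$

Block inversion gives $(\mathrm{id}\otimes\tau)(Z(p)-x^{\rm d})^{-1}=Q(\nabla V(p))$.

Put $p^*=p/|p|^2$, so that $Z(p)^{-1}=Q(p^*)$. By the Neumann series, $\nabla V=p^*+O(|p^*|^2)$ is analytic in $p^*$ near zero. Hence $\nabla V$ has an inverse $B_x$ on a punctured ball about zero, whose radius depends only on a bound for $\|x\|$. This "Blue function" preserves the sign of the third coordinate. For $*$-free $x,x'$, additivity of the $2\times2$ matrix-valued $R$-transform [13,14] states that for small $y\neq0$,

$$
B_{x+x'}(y)=B_x(y)+B_{x'}(y)-\frac{y}{|y|^2}.\tag{4}
$$

#### 3. Random matrix model

Let $\mathbf X$ be $N\times T$, with independent centered real or circular complex Gaussian entries of variance $1/T$. Let $\mathbf E$ be deterministic, $T\times T$, and uniformly bounded in norm. Assume that for every word $w$,

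$$
T^{-1}\operatorname{Tr}w(\mathbf E,\mathbf E^\dagger)\to\int w(a,\bar a)\,d\nu(a),
$$

where $\nu$ is a compactly supported probability measure on $\mathbb C$.

By asymptotic freeness [19, Theorem 5.4.5], $\mathbf b=\mathbf X\mathbf E\mathbf X^\dagger$ converges in $*$-moments to an operator $x_\nu$. The $*$-moments of $x_\nu$ are polynomials in those of $\nu$, and $\|x_\nu\|\le(1+\sqrt r)^2\max_{\operatorname{supp}\nu}|a|$. Its potentials and Brown measure are denoted by $V_\nu,U_\nu,\mu_\nu$. The map $\nu\mapsto\mu_\nu$ is the non-Hermitian Marčenko–Pastur map.

For $y\in\mathbb R^3$ put $g=y_1-iy_2$. For $a\ne0$ let $y_a$ be the point of the plane $y_3=0$ at which $g=1/(ra)$. Set

$$
K_\nu(y)=\int\log\big(1-2r\operatorname{Re}(ag)+r^2|a|^2|y|^2\big)\,d\nu(a).
$$

**Proposition.** *The empirical eigenvalue distribution of $\mathbf b$ converges weakly in probability to $\mu_\nu$. For every $p$ with $\epsilon>0$, the vector $y=\nabla V_\nu(p)$ satisfies*

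$$
p=B_\nu(y)\equiv\frac y{|y|^2}-\frac1r\int_{a\ne0}\frac{y-y_a}{|y-y_a|^2}\,d\nu(a)
=\frac y{|y|^2}-\frac{\nabla K_\nu(y)}{2r}.\tag{5}
$$

This is a version of the direct results [1–5], and it serves only as an input. Appendix A proves it in the form needed here.

### B. A universal equation and its comparison principle

Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of the Hessian $D^2V_x(p)$. Let $\mathcal H$ be the class of bounded operators for which

$$
\boxed{\;m\,(\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3)=\lambda_1\lambda_2\lambda_3\qquad\text{for all }\epsilon>0.\;}\tag{6}
$$

Where the Hessian is invertible, this reads $\sum_i1/\lambda_i=1/m$.

**Theorem 1.**

*(i) The class $\mathcal H$ contains every $x_\nu$, and every $uh+c$ with $h$ bounded Hermitian and $u,c\in\mathbb C$. It is closed under sums of $*$-free elements.*

*(ii) Let $x,x'\in\mathcal H$ and $\delta\geq0$. If $U_x\le U_{x'}+\delta$ on $\mathbb C$, then $V_x\le V_{x'}+\delta$ on the whole half-space.*

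*(iii) If $x,x'\in\mathcal H$ have the same Brown measure, then $|x-z|$ and $|x'-z|$ have the same distribution for every $z\in\mathbb C$. So do $\operatorname{Re}(ux)$ and $\operatorname{Re}(ux')$ for every $u\in\mathbb C$.*

*In particular, among operators $h_1+ih_2$ with $h_1,h_2$ free, bounded and Hermitian, the Brown measure determines the distributions of both $h_1$ and $h_2$.*

Some restriction on the class is necessary. A circular element and a normal operator uniformly distributed on the unit disk share their Brown measure, but not their singular values.

*Step 1: The equation is linear in the Blue function.* If $B$ is a local inverse of $\nabla V$, then $DB=(D^2V)^{-1}$ and $1/m=B_3/y_3$. So (6) becomes

$$
\operatorname{div}B=B_3/y_3.\tag{7}
$$

For a gradient field this is the Laplace equation of hyperbolic three-space. Each field $(y-c)/|y-c|^2$ with $c_3=0$ solves (7), both sides being $|y-c|^{-2}$. Therefore $B_\nu$ solves (7). Differentiating (5) shows that $D^2V_\nu$ is invertible throughout the half-space, so $x_\nu\in\mathcal H$.

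*Step 2: Hermitian operators and free sums.* For Hermitian $h$ one has $V_h(p)=\varphi(p_1,Y)$, where $Y=(p_2^2+p_3^2)^{1/2}$ and $\varphi$ is harmonic in the half-plane $Y>0$. In cylindrical coordinates the Hessian has the eigenvalues $\lambda$, $-\lambda$ and $\partial_Y\varphi/Y=m$. Both sides of (6) equal $-m\lambda^2$. Rotations and translations of the $z$-plane preserve (6), so $uh+c\in\mathcal H$.

Let $x,x'\in\mathcal H$ be $*$-free. All three fields on the right of (4) solve (7) for small $y$ with $y_3>0$. Hence $V_{x+x'}$ solves (6) on a nonempty open set. By analyticity it does so on the whole half-space. This proves (i).

*Step 3: The signs of the Hessian.* For $x\in\mathcal H$, the claim is that at each point of the half-space

$$
\text{either}\quad\lambda_1<0<\lambda_2\le\lambda_3,\qquad\text{or}\quad\lambda_1=\lambda_2=0<\lambda_3.\tag{8}
$$

By (3), $\lambda_3>0$ everywhere. Equation (6) can be written as

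$$
m\lambda_3(\lambda_1+\lambda_2)=\lambda_1\lambda_2(\lambda_3-m).\tag{9}
$$

So if one of $\lambda_1,\lambda_2$ vanishes, both do. It remains to show that the relatively closed set $S=\{\lambda_1\le0\le\lambda_2\}$ is the whole half-space.

The set $S$ is nonempty, because $|p|^2(\lambda_1,\lambda_2,\lambda_3)\to(-1,1,1)$ at infinity. Its points with $\lambda_1<0<\lambda_2$ are interior. Outside $S$ one has $\lambda_1\lambda_2>0$, so (9) and the inequality $|\lambda_1+\lambda_2|\ge2\sqrt{\lambda_1\lambda_2}$ give

$$
2m\lambda_3\le\sqrt{\lambda_1\lambda_2}\;|\lambda_3-m|.
$$

This is impossible near a point where $\lambda_1=\lambda_2=0$, so such points are interior too. Thus $S$ is open, and (8) follows by connectedness.

*Step 4: Comparison.* Write $V=V_x$ and $V'=V_{x'}$, and fix $\eta,\kappa,R>0$. The function

$$
F(p)=V(p)-V'(p+\eta e_3)+\kappa|p-Re_3|^2
$$

is upper semicontinuous on the half-ball $\{|p|\le R,\ \epsilon\ge0\}$, so it attains its maximum there. Suppose it does so at an interior point $p$. Let primes denote quantities belonging to $V'$ at $p+\eta e_3$.

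The condition $\partial_3F=0$ gives $\partial_3V=\partial_3V'+2\kappa(R-\epsilon)>\partial_3V'$. Hence $m>m'$.

The condition $D^2F\le0$ gives $\lambda_i+2\kappa\le\lambda_i'$ for each $i$. In particular $\lambda_1<\lambda_1'\le0$ and $\lambda_2'>\lambda_2\ge0$, so the first alternative of (8) holds for both Hessians. Each pair $\lambda_i<\lambda_i'$ therefore has a common sign, and

$$
\frac1m=\sum_i\frac1{\lambda_i}>\sum_i\frac1{\lambda_i'}=\frac1{m'}.
$$

This contradicts $m>m'$.

So the maximum lies on the boundary. On the flat part $F\le\delta+4\kappa R^2$, because $V'(z,\eta)\ge U_{x'}(z)$. On the spherical part $F\le O(1/R)+4\kappa R^2$. Letting $\kappa\to0$, then $R\to\infty$, then $\eta\to0$ proves (ii).

*Step 5: Hermitian spectra.* Equal Brown measures give $V=V'$ by (ii). As a function of $\epsilon^2$, the quantity $m=\tau(|x-z|^2+\epsilon^2)^{-1}$ determines the distribution of $|x-z|$. Finally, $(|ux+s|^2-s^2)/(2s)\to\operatorname{Re}(ux)$ in norm as $s\to+\infty$. This proves (iii). ∎

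### C. Inverting the Marčenko–Pastur map

Let $\mathcal P_L$ be the set of probability measures on the disk $|a|\le L$. Let $d_W$ be the 1-Wasserstein distance, and put $M_{jk}(\nu)=\int a^j|a|^{2k}\,d\nu$.

**Theorem 2.** *Fix $r,L>0$.*

*(i) The map $\nu\mapsto\mu_\nu$ is injective on $\mathcal P_L$. For the weak topologies it is a homeomorphism onto its image.*

*(ii) There are $C,\alpha>0$, depending only on $r,L$, with the following property. If $\nu,\nu'\in\mathcal P_L$ and $U_\nu,U_{\nu'}$ differ everywhere by at most $\delta\in(0,1/2)$, then*

$$
|M_{jk}(\nu)-M_{jk}(\nu')|\le C^{j+k}\delta^\alpha,\qquad d_W(\nu,\nu')\le\frac{C}{\log(1/\delta)}.\tag{10}
$$

*(iii) The logarithm is optimal. Let $\nu_0$ be uniform on the unit circle and $\nu_1$ uniform on the $n$-th roots of unity. For large $n$ one has $d_W(\nu_0,\nu_1)\ge c/n$, while $|U_{\nu_0}-U_{\nu_1}|\le Ce^{-cn}$ everywhere, with $c,C>0$ depending only on $r$.*

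*Step 1: Injectivity.* If $\mu_\nu=\mu_{\nu'}$, Theorem 1 gives $V_\nu=V_{\nu'}$. By (5), $\nabla K_\nu=\nabla K_{\nu'}$ for all small $y$ with $y_3>0$.

Each $K_\nu$ vanishes at zero and extends holomorphically to a polydisk $\Pi\subset\mathbb C^3$ about zero. The polydisk, and bounds for $K_\nu$ and $\nabla K_\nu$ on it, can be chosen to depend only on $r,L$. Hence $K_\nu=K_{\nu'}$ on $\Pi$. Now

$$
K_\nu(\xi/2,i\xi/2,\omega)=\int\log(1-ra\xi+r^2|a|^2\omega^2)\,d\nu
=\sum_{j+k\ge1}\frac{(-1)^{k+1}}{j+k}\binom{j+k}{j}r^{j+2k}M_{jk}\,\xi^j\omega^{2k}.\tag{11}
$$

The $M_{jk}$ and their conjugates are all the mixed moments, so $\nu=\nu'$.

*Step 2: Continuity.* Equation (5) gives $|z|\le(1+1/r)/y_3$, where $y_3=\partial_3V_\nu$. Integrating in $\epsilon$,

$$
0\le V_\nu(z,\epsilon)-U_\nu(z)\le(1+1/r)\,\epsilon/|z|.
$$

For fixed $\epsilon>0$, polynomial approximation of the logarithm shows that $V_\nu(\cdot,\epsilon)$ depends continuously on $\nu$, locally uniformly in $z$. Thus $\nu\mapsto U_\nu$ is continuous into $L^1_{\rm loc}$, and $\mu_\nu=\Delta U_\nu/2\pi$ is weakly continuous in $\nu$. Since $\mathcal P_L$ is compact, (i) follows.

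*Step 3: Stability.* One may assume that $\delta$ is small. Theorem 1 gives $|V_\nu-V_{\nu'}|\le\delta$. Second derivatives of the potentials are uniformly bounded for $\epsilon\ge1/2$, so $|\nabla V_\nu-\nabla V_{\nu'}|\le C\sqrt\delta$ for $\epsilon\ge1$.

Choose $\beta=\beta(r,L)$ so small that the real ball $|y-\beta e_3|\le\beta/2$ lies in $\frac12\Pi$, and that for $y$ in this ball the point $p=B_\nu(y)$ has $\epsilon\ge1$ and $\nabla V_\nu(p)=y$. Take $|y-\beta e_3|\le\beta/4$ and put $y'=\nabla V_{\nu'}(p)$. Then $|y-y'|\le C\sqrt\delta$ and $B_{\nu'}(y')=p=B_\nu(y)$. Consequently

$$
|\nabla K_\nu(y)-\nabla K_{\nu'}(y)|=2r\,|B_{\nu'}(y')-B_{\nu'}(y)|\le C\sqrt\delta.
$$

The smaller ball contains a product of three real intervals. The two-constants theorem, applied in one complex variable at a time, bounds the same difference by $C\delta^\alpha$ on $\frac12\Pi$. Integration from zero gives this bound for $K_\nu-K_{\nu'}$ too. Cauchy's estimates in (11) yield the first part of (10).

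By Jackson's theorem, a 1-Lipschitz function on $[-L,L]^2$ vanishing at zero lies within $C/n$ of a polynomial of degree $n$. This polynomial is bounded on the square, so the moduli of its coefficients in $a,\bar a$ sum to at most $C^n$. Hence $d_W(\nu,\nu')\le C/n+C^n\delta^\alpha$. Taking $n$ to be a small multiple of $\log(1/\delta)$ proves (ii).

*Step 4: Optimality.* The lower bound on $d_W$ follows by testing against the distance to the set of roots. For the upper bound let $\nu_s=(1-s)\nu_0+s\nu_1$. With $y=\nabla V_{\nu_s}(p)$,

$$
V_{\nu_s}(p)=p\cdot y-\log|y|+\frac{K_{\nu_s}(y)}{2r}-1.
$$

Indeed, both sides have gradient $y$ by (5), and their difference tends to zero at infinity. The vector $y$ is continuous in $s$ and solves (5) with an invertible Jacobian, so it is differentiable in $s$. The right side is stationary in $y$, whence

$$
\partial_sV_{\nu_s}(p)=\frac{K_{\nu_1}(y)-K_{\nu_0}(y)}{2r}.\tag{12}
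$$

Positivity of the third component of (5) gives

$$
\int|y-y_a|^{-2}\,d\nu_s(a)<r/|y|^2.\tag{13}
$$

The points $y_a$ lie on a circle $\Gamma$ of radius $1/r$. Suppose that $\operatorname{dist}(y,\Gamma)\le d\le1/(2r)$ and that $n$ is large in terms of $d$. Then mass at least $cd$ lies within distance $2d$ of $y$. The left side of (13) is therefore at least $c/(4d)$, while the right side is at most $4r^3$. So for some $d=d(r)>0$ and all large $n$, one has $\operatorname{dist}(y,\Gamma)>d$ for every $p$ and $s$.

For $a=e^{i\theta}$, the integrand of $K$ is a constant plus $\log(1-\gamma\cos(\theta-\theta_0))$, where $\gamma\geq0$ and

$$
1-\gamma=\frac{r^2\operatorname{dist}(y,\Gamma)^2}{1+r^2|y|^2}\ge c(r)>0.
$$

Its Fourier coefficients thus decay exponentially, uniformly in $p$ and $s$. The difference $K_{\nu_1}-K_{\nu_0}$ is the sum of those indexed by nonzero multiples of $n$. So (12) is $O(e^{-cn})$. Integrating in $s$ and letting $\epsilon\to0$ proves (iii). ∎

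## III. TOY MODELS

### A. Outline

Theorem 2 is now applied to the following estimators from [1]. Here $\theta\in[0,2\pi)$ and $s\in[0,1]$ are independent and uniform.

| Estimator | Measure $\nu$ | Section |
|---|---|---|
| TLCE at fixed lag $t$ | law of $f(\theta)e^{it\theta}$ | III B, III D |
| Weighted TLCE with profile $w$ | law of $w(s)f(\theta)e^{it\theta}$ | III C |
| White noise, cyclic lag $t=T/n$ | uniform on the $n$-th roots of unity | III E |

### B. Arbitrary temporal covariances

In distribution $\mathbf R=\sqrt T\,\mathbf X\mathbf A^{1/2}$, where $\mathbf A$ is the Toeplitz matrix with symbol $f$. Thus $\mathbf c(t)=\mathbf X\mathbf E\mathbf X^\dagger$ with $\mathbf E=\mathbf A^{1/2}\mathbf D(t)\mathbf A^{1/2}$.

Traces of words in $\mathbf E,\mathbf E^\dagger$ are traces of words in $\mathbf A,\mathbf D,\mathbf D^\dagger$. The normalized trace of a product of Toeplitz matrices with bounded symbols tends to the mean of the product of the symbols [20]. The cyclic convention changes $\mathbf D$ only by a matrix of bounded rank. So the Proposition applies, with $\nu$ the law of $f(\theta)e^{it\theta}$. Denote the limiting eigenvalue distribution by $\mu_{f,t}$.

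**Theorem 3.** *Consider the model (1), (2) with a fixed $r\in(0,\infty)$ and bounded power spectra $f,\tilde f$.*

*(i) $\mu_{f,1}=\mu_{\tilde f,1}$ if and only if $f=\tilde f$ almost everywhere.*

*(ii) $\mu_{f,t}=\mu_{\tilde f,t}$ if and only if, for almost every $\phi$, the lists*

$$
\Big(f\big(\tfrac{\phi+2\pi j}t\big)\Big)_{j=0}^{t-1}\qquad\text{and}\qquad\Big(\tilde f\big(\tfrac{\phi+2\pi j}t\big)\Big)_{j=0}^{t-1}
$$

*agree up to a permutation. In particular, $\mu_{f,t}$ determines $A(kt)$ for every integer $k$.*

*(iii) For continuous $f$ and any $t\ge1$, the measure $\mu_{f,t}$ is rotationally symmetric about zero if and only if the series is white noise.*

*Proof.* By Theorem 2, two limits agree exactly when the measures $\nu$ do. Put $f_j(\phi)=f((\phi+2\pi j)/t)$. In polar coordinates, the restriction of $\nu$ to $\mathbb C\setminus\{0\}$ is

$$
\frac{d\phi}{2\pi}\;\frac1t\sum_{j:\,f_j(\phi)>0}\delta_{f_j(\phi)}(d|a|).
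$$

By uniqueness of disintegration, $\nu$ determines the nonzero entries of the list, with multiplicities, for almost every $\phi$. The length $t$ then fixes the number of zeros. Conversely the lists determine $\nu$. Moreover,

$$
A(kt)=\int|a|\,(a/|a|)^k\,d\nu(a),\tag{14}
$$

with the integrand set to zero at $a=0$. This proves (i) and (ii).

Rotating $\nu$ rotates $\mu_\nu$. By injectivity, $\mu_\nu$ is rotationally symmetric exactly when $\nu$ is. In that case the unordered list is almost everywhere independent of $\phi$, so $f$ takes finitely many values outside a null set. A continuous such $f$ is constant. Conversely, constant $f$ gives a symmetric $\nu$. ∎

*Estimation from one sample.* Suppose that a bound $f\le L$ is known. Let $\hat\nu\in\mathcal P_L$ minimize the bounded-Lipschitz distance between $\mu_{\hat\nu}$ and the empirical eigenvalue distribution of $\mathbf c(1)$. The Proposition gives $\mu_{\hat\nu}\to\mu_\nu$ in probability, and Theorem 2(i) then gives $\hat\nu\to\nu$. The integrand in (14) is continuous. Hence every $A(k)$ is consistently estimated from the $N$ eigenvalues of $\mathbf c(1)$.

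### C. Weighted estimators

Replace $\mathbf R$ by $\mathbf R\mathbf W$, where $\mathbf W\geq0$ is diagonal and $W_{nn}^2=w(n/T)+o(1)$ uniformly in $n$. Assume that $w$ is continuous and $\int_0^1w=1$. The exponentially weighted estimator of [1] has $w(s)=\vartheta e^{\vartheta s}/(e^\vartheta-1)$.

Now $\nu$ is the law of $w(s)f(\theta)e^{it\theta}$. For a trigonometric polynomial $f$ this follows by computing diagonal entries, since the matrices are banded and the weights vary slowly. For general $f$ one uses its Fejér means. They are uniformly bounded and approximate $\mathbf A$ in the normalized Hilbert–Schmidt norm, uniformly in $T$.

Equation (14) still holds. Thus the limiting lag-one spectrum determines every $A(k)$, even when the profile $w$ is unknown.

### D. Correlations invisible to the traces of powers

For large $|z|$, letting $\epsilon\to0$ in (5) gives

$$
z=\frac1g+\int\frac{a\,d\nu(a)}{1-rag},\qquad g=\tau(z-x_\nu)^{-1}.
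$$

So the limits of $N^{-1}\operatorname{Tr}\mathbf c(t)^k$ depend only on the numbers $\int a^k\,d\nu$.

For $\kappa>0$ and $0<\beta<1$, define a positive, even, analytic power spectrum by

$$
\theta=\psi+\frac\beta t\sin\psi,\qquad f(\theta)=\kappa e^{\beta\cos\psi}.
$$

These curves are borrowed from the moment-preserving solutions of periodic Hele-Shaw flow [21]. With $\zeta=e^{i\psi}$ one has $fe^{it\theta}=\kappa\zeta^te^{\beta\zeta}$. For $k\ge1$,

$$
\int a^k\,d\nu=\oint\frac{d\zeta}{2\pi i\zeta}\,\kappa^k\zeta^{kt}e^{k\beta\zeta}\Big(1+\frac\beta{2t}(\zeta+\zeta^{-1})\Big)
=\begin{cases}\kappa\beta/2,&k=t=1,\\0,&\text{otherwise.}\end{cases}
$$

At lag one, fixing $\kappa\beta$ gives a continuum of different series with identical limiting traces of all powers. At each lag $t\ge2$ all these traces vanish, exactly as for white noise. By Theorem 3, the full eigenvalue distribution separates the members of the first family, and it distinguishes the second family from white noise.

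### E. Lags proportional to the sample length

For unit white noise and the cyclic lag $t=T/n$, the measure $\nu$ is uniform on the $n$-th roots of unity. This is the white-noise case of the polygonal spectra observed in [1].

By injectivity, the rotational symmetry group of the limit has order exactly $n$. By Theorem 2(iii), its potential is nevertheless within $Ce^{-cn}$ of the rotationally symmetric one when $n$ is large.

## IV. CONCLUSIONS

### A. Summary

The regularized potential of each model above solves the same equation (6), and the eigenvalue distribution supplies its Dirichlet data. The comparison principle therefore recovers the information that non-normality appears to hide. For independent Gaussian assets with a common bounded power spectrum, the limiting eigenvalue distribution of the lag-one estimator determines all the true autocorrelations.

### B. Open problems

(i) Nontrivial spatial covariances are not covered. For a factorized covariance $C_{ij}A(k)$, one may ask whether the lag-one spectrum determines both $f$ and the spectral distribution of $\mathbf C$, up to the obvious rescaling.

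(ii) The logarithm in (10) is optimal over general measures $\nu$. The optimal rate for smooth power spectra, and the error at finite $N$, are not determined here.

## APPENDIX A: PROOF OF THE PROPOSITION

### 1. Master equation and intermediate singular values

Put $\mathsf X=\operatorname{diag}(\mathbf X,\mathbf X)$, $\mathsf E=\operatorname{diag}(\mathbf E,\mathbf E^\dagger)$ and $r_T=N/T$. Define

$$
\mathsf G=(Z(p)-\mathsf X\mathsf E\mathsf X^\dagger)^{-1},\qquad\mathsf H=\mathsf X^\dagger\mathsf G\mathsf X,\qquad\hat q=T^{-1}\operatorname{bTr}\mathsf G,
$$

where $\operatorname{bTr}$ takes the trace of each of the four blocks. Then $\|\mathsf G\|\le1/\epsilon$. The mean of $\hat q$ is $q=r_TQ(y)$, where $y=\nabla\langle V_{\mathbf b}\rangle(p)$.

Gaussian integration by parts in the left factor $\mathsf X^\dagger$ gives $\langle\mathsf H\rangle=\langle\hat q(1+\mathsf E\mathsf H)\rangle$ in the complex case. In the real case there is one more term, whose $2\times2$ entry $(k,l)$ is $T^{-1}\sum_i\langle(\mathsf G\mathsf X\mathsf E)_{ik}(\mathsf G\mathsf X)_{il}\rangle$. This term has norm $O(T^{-1}\epsilon^{-2})$.

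The Gaussian Poincaré inequality gives $\langle\|\hat q-q\|^2\rangle\le CT^{-2}\epsilon^{-4}$. Since $\|\mathsf H\|\le\|\mathbf X\|^2/\epsilon$, in both cases

$$
(1-q\mathsf E)\langle\mathsf H\rangle=q+\mathsf\Delta,\qquad\|\mathsf\Delta\|\le CT^{-1}(\epsilon^{-2}+\epsilon^{-3}).
$$

The matrix $1-q\mathsf E=q(q^{-1}-\mathsf E)$ is invertible, because $y_3>0$. Put $\mathsf\Sigma=\mathsf E(1-q\mathsf E)^{-1}$. For invertible $\mathbf E$ this equals $(\mathsf E^{-1}-q)^{-1}$, so $\|\mathsf\Sigma\|\le1/(r_Ty_3)$. By continuity at fixed $q$, the bound holds for all $\mathbf E$.

The definition of $\mathsf G$ gives $Z(p)q-T^{-1}\operatorname{bTr}(\mathsf E\langle\mathsf H\rangle)=r_T$. Therefore

$$
Z(p)=Q(y)^{-1}+T^{-1}\operatorname{bTr}\mathsf\Sigma+O(\|\mathsf\Delta\|/y_3^2).\tag{A1}
$$

At fixed $p$, convergence of $*$-moments gives $y\to\nabla V_\nu(p)$. Polynomial approximation of the resolvent then gives

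$$
T^{-1}\operatorname{bTr}\mathsf\Sigma\to\int a^{\rm d}\big(1-rQ(y)a^{\rm d}\big)^{-1}d\nu=\frac1r\int_{a\ne0}Q(y_a-y)^{-1}\,d\nu,
$$

with the limiting $y$ on the right. Since $Q(y)^{-1}=Z(y/|y|^2)$, this proves (5).

Now fix $z\ne0$. For $T^{-1/3}\le\epsilon\le1$, Eq. (A1) implies $|z|\le C/y_3+C/y_3^2$, so $y_3\le C_z$. In terms of the singular values $s_i$ of $z-\mathbf b$, one has $y_3=N^{-1}\sum_i\langle\epsilon/(s_i^2+\epsilon^2)\rangle$. Hence

$$
N^{-1}\big\langle\#\{i:s_i\le\epsilon\}\big\rangle\le C_z\,\epsilon,\qquad T^{-1/3}\le\epsilon\le1.\tag{A2}
$$

### 2. Smallest singular value

The reduction to a small random determinant follows an idea used in [22]. Let $\mathbf Y$ consist of two rows of $\mathbf X$, and let $\mathbf X'$ consist of the others. The corresponding principal submatrix of $(z-\mathbf b)^{-1}$ is $\mathbf S^{-1}$, where

$$
\mathbf S=z-\mathbf Y\mathbf J\mathbf Y^\dagger,\qquad\mathbf J=\mathbf E+\mathbf E\mathbf X'^\dagger(z-\mathbf X'\mathbf E\mathbf X'^\dagger)^{-1}\mathbf X'\mathbf E.
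$$

The inverses exist almost surely, since the determinants of $z-\mathbf b$ and its principal submatrices are polynomials that do not vanish at $\mathbf X=0$. Condition on $\mathbf X'$ and consider

$$
P(\mathbf Y)=\det\mathbf S=z^2-z\operatorname{Tr}(\mathbf Y\mathbf J\mathbf Y^\dagger)+\det(\mathbf Y\mathbf J\mathbf Y^\dagger).
$$

Let $M\ge|z|^2$ be the maximum of $|P|$ over real $\mathbf Y$ whose rows $u^{\rm T},v^{\rm T}$ have norm at most one. By scaling $\mathbf Y$, each homogeneous part of $P$ is bounded by $CM$ on this set.

Split $\mathbf J=\mathbf J_s+\mathbf J_a$ into its symmetric and antisymmetric parts. The quadratic part of $P$ gives $\|\mathbf J_s\|\le C_zM$. The quartic part equals $\det(\mathbf Y\mathbf J_s\mathbf Y^{\rm T})+(u^{\rm T}\mathbf J_av)^2$, so also $\|\mathbf J_a\|\le C_zM$. Consequently $\|\mathbf S\|\le C_zM(1+\|\mathbf X\|^2)$.

Expand $P$ in orthonormal Hermite polynomials of the standardized entries of $\mathbf Y$. There are $O(T^4)$ of them, each $O(T^2)$ on the above set, so $M\le CT^4\|P\|_{L^2}$.

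The Carbery–Wright inequality [23] states that a polynomial of degree at most four in any number of Gaussian variables satisfies $\operatorname{Prob}(|P|\le\sigma\|P\|_{L^2})\le C\sigma^{1/4}$. For complex $P$ it is applied to the real or imaginary part. Take $\sigma=T^{-12}$, and use the identity $\|\mathbf S^{-1}\|=\|\mathbf S\|/|\det\mathbf S|$ for $2\times2$ matrices. A union bound over the pairs of rows bounds all entries of $(z-\mathbf b)^{-1}$, and so

$$
\min_is_i\ge T^{-C}\quad\text{with probability tending to one.}\tag{A3}
$$

### 3. Convergence of the eigenvalues

Fix a small $\epsilon_0>0$. On the event (A3), the estimate (A2) bounds the expectation of $N^{-1}\sum_{s_i\le\epsilon_0}|\log s_i|$ by

$$
C_z\big(\epsilon_0|\log\epsilon_0|+T^{-1/3}\log T\big).
$$

The largest singular value is bounded with probability tending to one. Thus, for every $z\ne0$, the logarithm is uniformly integrable in probability for the singular value distributions of $z-\mathbf b$. These distributions converge to that of $|z-x_\nu|$.

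By Girko's hermitization lemma [24, Lemma 4.3], these two facts imply that the eigenvalue distribution converges in probability to the measure with potential $U_\nu$. This measure is $\mu_\nu$. ∎
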